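\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\FC{\mathcal{F}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bt{\mathbf{t}}
\def\bs{\mathbf{s}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\eps{\varepsilon}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{A One-Step Proof of the Multilinear Equivalence Theorem\\
for Hypergraph Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor block coordinate ascent for hypergraph matching rests on a theorem of
Nguyen, Gautier and Hein: a convex quartic form and its symmetric multilinear
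form have the same maximum over any compact set. Their proof has two stages,
from four vectors to two and from two vectors to one, and each stage needs its
own inequality. In this paper we prove the theorem in one stage. We apply
Jensen's inequality to a signed sum of the four vectors and average over the
signs. This shows directly that every component of a maximizer of the
multilinear form maximizes the quartic. The guarantees of monotonic ascent and
finite termination for both of their algorithms follow.
\end{abstract}

\section{Introduction}

Hypergraph matching looks for correspondences between two point sets by
comparing small groups of points, such as triangles. Duchenne et
al.~\cite{Duchenne} expressed this task as the maximization of a cubic form
over assignment matrices. Nguyen, Gautier and Hein~\cite{NGH} turned the cubic
into a convex quartic and optimized the associated multilinear form block by
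block. Their main theorem \cite[Theorem~3.4]{NGH} says that passing to the
multilinear form does not change the optimal value, whatever the compact
constraint set is.

Among later works, Nguyen et al.~\cite{NTGH} gave a third order analogue.
Chen, He, Li and Zhang~\cite{CHLZ} studied classes of nonnegative tensors which
reduce to the convex forms in order four. El Khadir~\cite{ElKhadir} and
Nesterov (see \cite[Lemma~3.1]{DN}) obtained inequalities of Cauchy--Schwarz
type for convex forms, which involve two vectors. Recently, Chen, Chen, Wang
and Fan \cite[Theorem~1]{CCWF} proved the equivalence for a concave quartic
under a spherical constraint. Their argument works for any compact set and is
the shortest we have seen. It has the same two stages as~\cite{NGH}: the
multilinear problem is reduced to a biquadratic one, and this in turn to the
quartic one.

In this paper we go from the multilinear form to the quartic directly. No
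bound of the biquadratic form by the quartic is needed, and convexity is used
once. The device of averaging over signs is classical. It underlies
Khintchine's inequality and the polarization formula, which He, Li and
Zhang~\cite{HLZ} used to round multilinear relaxations at the loss of a factor.
Our observation is that, combined with Jensen's inequality for the Hessian, it
gives the exact equivalence. The whole proof consists of Lemma~\ref{lem:main}
and Theorem~\ref{thm:main}. The remaining material is from~\cite{NGH} and is
included, with proofs, to derive the guarantees for the algorithms.

\section{Hypergraph Matching Formulation}

Consider two point sets of sizes $1\le n_1\le n_2$ and put $n=n_1n_2$. Let
$M\subset\{0,1\}^n$ consist of the vectorized binary $n_1\times n_2$ matrices
with exactly one $1$ in each row and at most one $1$ in each column. Thus
$\sum_i\bx_i=\norm{\bx}_2^2=n_1$ on $M$. Given a symmetric affinity tensor
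$\FC^3$, one wants to maximize
\[
S^3(\bx)=\sum_{i,j,k=1}^n\FC^3_{ijk}\,\bx_i\bx_j\bx_k
\qquad\text{over }\bx\in M .
\]

\section{Mathematical Foundations for the Multilinear Reformulation}

\subsection{Multilinear Forms and the Lifted Tensor}

\begin{definition}
A symmetric fourth order tensor $\FC^4$ has the multilinear form and the score
function
\[
F(\bx,\by,\bz,\bt)=\sum_{i,j,k,l=1}^n\FC^4_{ijkl}\,\bx_i\by_j\bz_k\bt_l,
\qquad S(\bx)=F(\bx,\bx,\bx,\bx).
\]
\end{definition}

For matching one takes the lifted tensor
$\FC^4_{ijkl}=\FC^3_{ijk}+\FC^3_{ijl}+\FC^3_{ikl}+\FC^3_{jkl}$. Then
$S(\bx)=4S^3(\bx)\sum_i\bx_i$, so that $S=4n_1S^3$ on $M$. In the next
subsection $\FC^4$ is an arbitrary symmetric tensor.

\subsection{Convex Score Functions and the Equivalence Theorem}

The second derivative of $\tau\mapsto S(\bs+\tau\bv)$ at $0$ is
$12F(\bs,\bs,\bv,\bv)$. Hence $S$ is convex if and only if
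\begin{equation}\label{eq:convex}
F(\bs,\bs,\bv,\bv)\ge0\qquad\text{for all }\bs,\bv\in\R^n .
\end{equation}

\begin{lemma}\label{lem:main}
Let $S$ be convex. For $\bx^1,\dots,\bx^4\in\R^n$ put $A=\sum_iS(\bx^i)$ and
$B=\sum_{i<j}F(\bx^i,\bx^i,\bx^j,\bx^j)$. Then
\[
24\,F(\bx^1,\bx^2,\bx^3,\bx^4)\le 3A+2B .
\]
\end{lemma}

\begin{proof}
Let $\bs=\sum_i\eps_i\bx^i$, where $\eps\in\{\pm1\}^4$ is uniformly distributed
subject to $\eps_1\eps_2\eps_3\eps_4=1$. Any two of the signs are independent,
so $\E\,\eps_i\eps_j=0$ for $i\ne j$. The quadratic form
$q(\bv)=F(\bs,\bs,\bv,\bv)$ is nonnegative by \eqref{eq:convex}, hence convex,
and Jensen's inequality gives
\[
S(\bs)=16\,q(\bs/4)\le 4\sum_i q(\eps_i\bx^i)=4\sum_iF(\bs,\bs,\bx^i,\bx^i).
\]
Expand both sides and take expectations. A term whose sign reduces to
$\eps_i\eps_j$ with $i\ne j$ drops out. In every other term the indices pair
off or are all distinct, and the sign is $1$. With the multinomial
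coefficients $1$, $6$ and $24$ on the left, we obtain
\[
A+6B+24\,F(\bx^1,\bx^2,\bx^3,\bx^4)
\;\le\;4\sum_{i,j}F(\bx^j,\bx^j,\bx^i,\bx^i)\;=\;4A+8B. \qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem~3.4]{NGH}}]\label{thm:main}
If $S$ is convex and $D\subset\R^n$ is compact and nonempty, then
\[
\max_{\bx\in D}F(\bx,\bx,\bx,\bx)
=\max_{\bx,\by\in D}F(\bx,\bx,\by,\by)
=\max_{\bx,\by,\bz,\bt\in D}F(\bx,\by,\bz,\bt).
\]
\end{theorem}

\begin{proof}
Let $\mu$ be the last maximum, which is the largest of the three, and let it be
attained at $(\bx^1,\dots,\bx^4)$. Each of the six terms of $B$ is at most
$\mu$, so Lemma~\ref{lem:main} gives $24\mu\le3A+12\mu$, that is, $A\ge4\mu$.
Each of the four terms of $A$ is also at most $\mu$. Hence $S(\bx^i)=\mu$ for
every $i$, and all three maxima equal $\mu$.
\end{proof}

The choice $D=\{\bx,\by,\bz,\bt\}$ yields, for convex $S$ and arbitrary vectors,
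\begin{equation}\label{eq:round}
F(\bx,\by,\bz,\bt)\le\max\{S(\bx),S(\by),S(\bz),S(\bt)\},
\end{equation}
which contains both parts of \cite[Lemma~3.3]{NGH}. To apply this to a score
function which is not convex, one adds a multiple of $\norm{\bx}_2^4$.

\begin{proposition}[{\cite[Propositions~3.5 and~3.6]{NGH}}]\label{prop:convexify}
Let $\alpha\ge3\norm{\FC^4}_2$, where $\norm{\FC^4}_2$ is the Euclidean norm of
the array of entries. The symmetric multilinear form
\[
F_\alpha(\bx,\by,\bz,\bt)=F(\bx,\by,\bz,\bt)+\frac{\alpha}{3}
\big(\inner{\bx,\by}\inner{\bz,\bt}+\inner{\bx,\bz}\inner{\by,\bt}
+\inner{\bx,\bt}\inner{\by,\bz}\big)
\]
has the convex score function $S_\alpha(\bx)=S(\bx)+\alpha\norm{\bx}_2^4$,
which equals $S(\bx)+\alpha n_1^2$ on $M$.
\end{proposition}

\begin{proof}
Only convexity needs an argument. The Cauchy--Schwarz inequality in
$\R^{n^4}$ bounds $|F(\bs,\bs,\bv,\bv)|$ by
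$\norm{\FC^4}_2\norm{\bs}_2^2\norm{\bv}_2^2$. At $(\bs,\bs,\bv,\bv)$ the added
term is $\frac\alpha3\big(\norm{\bs}_2^2\norm{\bv}_2^2+2\inner{\bs,\bv}^2\big)$,
which is at least as large. So $F_\alpha$ satisfies \eqref{eq:convex}.
\end{proof}

\noindent\textbf{Discussion:}
The proofs in \cite{NGH,CCWF} establish and then chain the two inequalities
\begin{align}
4F(\bx,\by,\bz,\bt)&\le F(\bx,\bx,\bz,\bz)+F(\bx,\bx,\bt,\bt)
 +F(\by,\by,\bz,\bz)+F(\by,\by,\bt,\bt),\label{eq:old1}\\
2F(\bx,\bx,\by,\by)&\le S(\bx)+S(\by).\label{eq:old2}
\end{align}
These come from three substitutions in \eqref{eq:convex}, namely
$(\bx+\by,\bz-\bt)$, $(\bx-\by,\bz+\bt)$ and $(\bx-\by,\bx+\by)$, chosen so
that the unwanted terms cancel. The second stage is needed because no value of
$S$ appears on the right of \eqref{eq:old1}. In Lemma~\ref{lem:main} the values
of $S$ already carry half of the weight, and the other half is absorbed by the
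maximum $\mu$ itself. Neither \eqref{eq:old1} nor \eqref{eq:old2} is used, and
\eqref{eq:old2} becomes the special case $(\bx,\bx,\by,\by)$ of the lemma. The
earlier argument is elementary too. What is saved is one of its two stages,
together with the choice of substitutions. This comparison refers to
\cite{NGH,CCWF}; we have not examined the proofs for tensors of general order
in~\cite{CHLZ}.

\section{Monotonic Ascent for Hypergraph Matching}

The two algorithms of \cite{NGH} can be treated together. Fix
$\alpha=3\norm{\FC^4}_2$. Each algorithm has a set $W$ of states and a sweep
which takes $w\in W$ to some $\tilde w\in W$ with
$F_\alpha(\tilde w)\ge F_\alpha(w)$. For BCAGM, $W=M^4$ and the sweep solves a
linear assignment problem for each argument in turn. For BCAGM-$\Psi$,
$W=\{(\bx,\bx,\by,\by):\bx,\by\in M\}$ and the sweep updates $\bx$ and then
$\by$ by a monotone routine $\Psi$ for the quadratic assignment problem.
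Starting from $w^0\in W$, iteration $k$ reads as follows.

\begin{enumerate}
\item[(a)] Sweep from $w^k$ to $\tilde w$. If
$F_\alpha(\tilde w)>F_\alpha(w^k)$, set $w^{k+1}=\tilde w$.
\item[(b)] Otherwise choose a component $\bu\in M$ of $\tilde w$ with the
largest value of $S_\alpha$, and append it to the list $\bu^1,\bu^2,\dots$.
If $S_\alpha(\bu)=F_\alpha(\tilde w)$, stop and return $\bu$. If not, set
$w^{k+1}=(\bu,\bu,\bu,\bu)$.
\end{enumerate}

\begin{theorem}[{\cite[Theorems~4.1 and~4.2]{NGH}}]
For every symmetric tensor $\FC^4$, both algorithms have these properties.
\begin{enumerate}
\item The values $F_\alpha(w^k)$ increase strictly.
\item The scores $S(\bu^m)$ increase strictly, except that the returned
matching may tie with its predecessor.
\item If $\FC^4$ is the lift of $\FC^3$, the same is true of $S^3(\bu^m)$.
\item The number of iterations is finite.
\end{enumerate}
\end{theorem}

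\begin{proof}
By Proposition~\ref{prop:convexify}, inequality \eqref{eq:round} applies to
$F_\alpha$. In step (b) it gives
$S_\alpha(\bu)\ge F_\alpha(\tilde w)=F_\alpha(w^k)$, and equality stops the
algorithm. This proves the first claim, and the fourth follows since $W$ is
finite. Every $\bu^m$ but the last defines a new iterate of value
$S_\alpha(\bu^m)$, while the last has the value of the final iterate. Thus the
second claim holds for $S_\alpha$. It carries over to $S$ and $S^3$ because, on
$M$, we have $S_\alpha=S+\alpha n_1^2$ and, for the lifted tensor, $S=4n_1S^3$.
\end{proof}

\section{Conclusion and Outlook}

One averaged application of Jensen's inequality shows that a convex quartic and
its multilinear form have the same maximum over every compact set. The argument
depends on the degree through the comparison of $6B$ with $8B$ in
Lemma~\ref{lem:main}. Some dependence on the degree is unavoidable. By
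\cite[Theorem~3.4]{ElKhadir} there are a convex form $p$ of degree eight and
vectors with $p(\bx)=p(\by)=1$ such that the multilinear form of $p$ exceeds
$1$ at four copies of $\bx$ and four copies of $\by$. So the equivalence fails
in degree eight, even for a set of two points. We have not determined whether a
similar average works for convex forms of degree six.

\end{document}
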